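# Deciding Whether a Causal Graph Orders Two Shapley Values is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are widely used to rank the predictors of a target variable. Ma and Tourani studied these rankings in faithful Bayesian networks and proposed a d-separation test under which one predictor must outrank another. We ask what an exact test would be, and how hard it is to carry out. We show that a graph forces a predictor connected to the target to outrank another exactly when a certain bipartite graph of coalitions has a perfect matching. Deciding this is PSPACE-complete. Hardness holds for a binary target, for any single strictly proper performance metric, and among graphs that pass the proposed test. Therefore, no polynomial-time graphical criterion is both sound and complete unless P = PSPACE. In contrast, when every predictor is marginally associated with the target, one connectivity check decides the question.

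**Keywords:** Causal Bayesian Networks, Shapley Value, Variable Importance, Graphical Criteria, Computational Complexity

## 1 Introduction

A common way to measure variable importance is to divide predictive performance among the predictors by Shapley value (Covert et al., 2020). The resulting ranking need not reflect causal structure. Ma and Tourani (2020) showed that a variable outside the Markov boundary of the target can outrank every variable inside it. Later studies examined the consequences for feature selection (Fryer et al., 2021; Zheng and Raskutti, 2026) and the role of colliders (Martin and Haufe, 2026).

Ma and Tourani also state a positive result. Their Theorem 7 says that $J$ has a larger Shapley value than $I$ whenever $J$ d-separates $I$ from the target and $I$ does not d-separate $J$ from it. Related questions do have simple graphical answers. D-separation orders the values of information of two sets of variables (Poh and Horvitz, 1996), and it determines whether an observation can have positive value (Everitt et al., 2021). Evaluating Shapley values in a given game can be #P-hard (Deng and Papadimitriou, 1994; Van den Broeck et al., 2022), but a graphical criterion would avoid that evaluation. This leads to the following questions. Which comparisons between Shapley values follow from the graph alone? Can they all be recognized efficiently? If not, what structure makes them hard?

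Our main result, Theorem 11, is that recognizing these comparisons is PSPACE-complete. The test of Ma and Tourani turns out not to be sufficient, and the problem remains PSPACE-complete among the graphs that pass it. We know of no earlier complexity bound for this problem.

Section 2 defines the problem. Section 3 gives the exact criterion, the easy cases, the complexity theorem, and an application to the Markov boundary. Section 4 summarizes the findings and their limits.

## 2 Notations and Definitions

This section contains the definitions used throughout. Published results that we rely on are stated in Appendix A.

Let $G$ be a directed acyclic graph on a target $T$ and a set $\mathbf V$ of $n$ predictors. Every variable has a finite state space with at least two elements. We write $\mathbf S+X$ for $\mathbf S\cup\{X\}$, and $An(\mathbf S)$ for the ancestors of $\mathbf S$, including $\mathbf S$. Paths ignore edge directions unless called directed. The statement $\mathbf S\perp T\mid\mathbf Z$ means that $\mathbf Z$ d-separates $\mathbf S-\mathbf Z$ from $T$. A distribution $p$ is *Markov* if it factorizes according to $G$. It is *faithful* if its conditional independences are exactly the d-separations. Bits are added modulo 2.

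**Definition 1** *Metric and predictive game.* A metric is a continuous convex function $\psi$ on the distributions of $T$. It is *strict* if it is strictly convex. Its game is
$$m(\mathbf S)=E\,\psi\big(p(T\mid\mathbf S)\big)-\psi\big(p(T)\big),$$
and the Shapley value of a predictor $X$ is
$$\phi_X=\sum_{\mathbf S\subseteq\mathbf V-\{X\}}\frac{|\mathbf S|!\,(n-1-|\mathbf S|)!}{n!}\,\big[m(\mathbf S+X)-m(\mathbf S)\big].$$

Here $\psi$ is the expected score of the best prediction. Strictly proper scores, such as the logarithmic and Brier scores, give strict metrics. Accuracy gives a metric that is not strict.

By Jensen's inequality, $m$ is increasing, and $m(\mathbf S\cup\mathbf Z)=m(\mathbf Z)$ when $\mathbf S$ is independent of $T$ given $\mathbf Z$. For a strict metric, this equality also implies the independence.

**Definition 2** *Forcing.* For distinct predictors $I$ and $J$, the graph $G$ *forces $J$ over $I$* if $\phi_J>\phi_I$ for every faithful distribution and every strict metric.

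To refute forcing, it suffices to find any Markov distribution and any metric with $\phi_I>\phi_J$. Adding a small multiple of the squared Euclidean norm makes the metric strict. Since $m$ is continuous in $p$, a small perturbation then makes $p$ faithful (Theorem 16).

Subtracting two Shapley values, as Ma and Tourani do, gives
$$\phi_J-\phi_I=E\big[m(\mathbf S+J)-m(\mathbf S+I)\big],\tag{1}$$
where $\mathbf S\subseteq\mathbf V-\{I,J\}$ has probability $|\mathbf S|!\,(n-2-|\mathbf S|)!/(n-1)!$. We use two ways of sampling $\mathbf S$.

- Choose a uniform ordering $\sigma$ of $\mathbf V-\{I,J\}$ together with one marker. Take the set $\mathbf S_\sigma$ of variables before the marker.
- Choose $x$ uniformly in $[0,1]$, and include each variable independently with probability $x$ (Owen, 1972). We always write $q=1-x$.

## 3 Shapley Value, Network Structure, Ordering, and Computation

We first characterize forcing in an arbitrary graph. We then identify graphs in which it is easy to recognize, and determine its complexity in general.

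### 3.1 Shapley Value Summands and Perfect Matchings

Equation (1) suggests pairing each coalition that contains $I$ with a more informative one that contains $J$.

**Definition 3** *Domination.* For $\mathbf W,\mathbf L\subseteq\mathbf V$, put $\mathbf L'=\mathbf L\cap An(\mathbf W+T)$. We write $\mathbf W\preceq\mathbf L$ if $\mathbf W\perp T\mid\mathbf L'$.

Restricting a separator to ancestors follows Tian et al. (1998). If $\mathbf W\preceq\mathbf L$, then every Markov distribution and metric satisfy
$$m(\mathbf W)\le m(\mathbf W\cup\mathbf L')=m(\mathbf L')\le m(\mathbf L).\tag{2}$$

For the converse, we combine the parity construction behind the completeness of d-separation (Geiger et al., 1990) with additive secret sharing (Ito et al., 1987).

**Definition 4** *Path code.* Let $\pi$ be a path from $T$ to $X\in\mathbf W$ whose colliders lie in $An(\mathbf W+T)$. Each vertex of $\pi$ with no incoming edge on $\pi$ draws a fair *source bit*. Every other vertex of $\pi$ holds the sum of the bits arriving along $\pi$. Each collider's bit is copied, as an extra coordinate, along a directed path to $\mathbf W+T$. Let $\chi$ be the path bit of $T$, and let $U$ be the vector of copies that reach $T$.

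A path code has two properties.

1. The bit $\chi$ is the sum of the path bit of $X$ and all collider bits. Hence $\mathbf W$ and $U$ determine it.
2. Flipping all source bits flips $\chi$ and preserves every collider bit. Hence it preserves $U$, and it changes only the endpoints and non-colliders of $\pi$.

In all constructions, a variable that receives no bits is constant.

**Lemma 5** *Let $\mathcal W$ and $\mathcal L$ be nonempty families of coalitions, with $\mathbf W\not\preceq\mathbf L$ for all $\mathbf W\in\mathcal W$ and $\mathbf L\in\mathcal L$. Some Markov distribution and metric give a game with values in $\{0,c\}$, where $c>0$, that equals $c$ on $\mathcal W$ and $0$ on $\mathcal L$.*

**Proof** For each pair $(\mathbf W,\mathbf L)$, choose a path from $T$ to $\mathbf W-\mathbf L$ that is open given $\mathbf L'$. Each of its vertices is an ancestor of an endpoint or of $\mathbf L'$, so the path lies in $An(\mathbf W+T)$. Its non-colliders are therefore outside $\mathbf L$.

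Run independent codes on these paths, letting each variable hold all its bits from all codes. Let $U$ collect all copies that reach $T$, and put $\chi_{\mathbf W}=\sum_{\mathbf L}\chi_{\mathbf W,\mathbf L}$. Both are functions of $T$. For a distribution $r$ of $T$, define the metric
$$\psi(r)=\max_{\mathbf W\in\mathcal W}\big|E_r\big[\mathbf 1\{U=0\}(-1)^{\chi_{\mathbf W}}\big]\big|.$$

All variables are linear in the source bits. Thus each nonempty event $\{\mathbf S=\mathbf s,\ U=0\}$ is a coset of the kernel of $(\mathbf S,U)$. On that coset, $\chi_{\mathbf W}$ is constant if it vanishes on the kernel, and is balanced otherwise. It follows that $E\psi(p(T\mid\mathbf S))$ equals $c=p(U=0)$ if some $\chi_{\mathbf W}$ vanishes on the kernel, and equals $0$ otherwise.

Property 1 gives the value $c$ for $\mathbf S\in\mathcal W$. Property 2, applied to the code $(\mathbf W,\mathbf S)$ for each $\mathbf W$ in turn, gives $0$ for $\mathbf S\in\mathcal L$. By monotonicity, the empty set also has value $0$. ∎

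**Lemma 6** *Suppose some path from $T$ to $I$ avoids $J$, or has $J$ as a collider while $J\in An(T)$. Then some Markov distribution and metric give $\phi_I>0=\phi_J$.*

**Proof** Let $\mathbf W$ consist of $I$ and the colliders of this path other than $J$. Use a single path code. Copy the bit of $J$ to $T$ if $J$ is on the path, and make no other copies. Use the metric from the proof of Lemma 5.

The value of $J$ is determined by $U$, so every summand of $\phi_J$ is zero. The two properties of the code give $m(\mathbf W)=c$ and $m(\mathbf W-\{I\})=0$. ∎

**Corollary 7** *The conditions $I\perp T\mid J$ and $J\not\perp T\mid I$ do not imply that $G$ forces $J$ over $I$.*

**Proof** The graph with edges $T\to J\to I$ and $T\to C\leftarrow I$ satisfies both conditions. Its second path avoids $J$. ∎

Thus Theorem 7 of Ma and Tourani needs a stronger hypothesis. Its proof uses $I\perp T\mid\mathbf S+J$ for every $\mathbf S$, which fails here for $\mathbf S=\{C\}$. The exact condition is the following.

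**Theorem 8** *If no path joins $J$ to $T$, then $G$ does not force $J$ over $I$. Otherwise, the following are equivalent.*

*(a) $G$ forces $J$ over $I$.*

*(b) $\phi_J\ge\phi_I$ for every Markov distribution and every metric.*

*(c) There is a bijection $\sigma\mapsto\sigma'$ of the $(n-1)!$ orderings such that $\mathbf S_\sigma+I\preceq\mathbf S_{\sigma'}+J$ for all $\sigma$.*

**Proof** If no path joins $J$ to $T$, then $\phi_J=0\le\phi_I$. Assume there is such a path. The remark after Definition 2 shows that (a) implies (b).

Suppose (c) fails. By Hall's theorem, some set $\mathcal A$ of orderings has a smaller set $\mathcal B$ of possible partners. Apply Lemma 5 to
$$\mathcal W=\{\mathbf S_\sigma+I:\sigma\in\mathcal A\},\qquad \mathcal L=\{\mathbf S_\sigma+J:\sigma\notin\mathcal B\}.$$
By (1), $(n-1)!\,(\phi_I-\phi_J)\ge c(|\mathcal A|-|\mathcal B|)>0$. Hence (b) implies (c).

Suppose (c) holds. Equations (1) and (2) give $\phi_J\ge\phi_I$. Assume that equality holds for some faithful distribution and strict metric. Then (2) is an equality for every matched pair. By strictness and faithfulness, each pair satisfies $\mathbf L'\perp T\mid\mathbf W$ and $\mathbf L\perp T\mid\mathbf L'$ in $G$. Consequently $\phi_I=\phi_J$ for all Markov distributions and metrics.

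However, a shortest path from $T$ to $\{I,J\}$ ends at one of these variables and avoids the other. This contradicts Lemma 6, so (a) holds. ∎

The use of Hall's theorem here is the finite form of the coupling argument of Strassen (1965).

### 3.2 Networks in Which Forcing Is Easy to Recognize

The matching problem has exponential size. Under common assumptions it can be avoided.

**Theorem 9** *Suppose a path joins $J$ to $T$.*

*(a) If every path from $T$ to $I$ contains $J$ as a non-collider, then $G$ forces $J$ over $I$. The same holds if every such path contains $J$ and $J$ has no children.*

*(b) Suppose $J\in An(T)$, or no predictor is d-separated from $T$ by the empty set. Then $G$ forces $J$ over $I$ if and only if every path from $T$ to $I$ contains $J$ as a non-collider.*

**Proof** (a) For every $\mathbf S\subseteq\mathbf V-\{I,J\}$, we have $I\perp T\mid\mathbf S+J$ in the first case and $I\perp T\mid\mathbf S$ in the second. Either gives $m(\mathbf S+I)\le m(\mathbf S+J)$. Apply (1) and Theorem 8.

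(b) Sufficiency is part (a). Conversely, suppose $G$ forces $J$ over $I$. By Lemma 6, $J$ lies on every path from $T$ to $I$. Suppose it is a collider on one of them. The same lemma gives $J\notin An(T)$.

Let $B$ be the parent of $J$ on the side of this path that ends at $I$. Every path from $T$ to $B$ contains $J$. If such a path had no colliders, $J$ would be an ancestor of $T$ or of $B$, which is impossible. Hence $B\perp T$, and both alternatives in the hypothesis fail. ∎

The condition in (b) takes linear time to check: delete the edges leaving $J$, and test whether $I$ is disconnected from $T$. Outside these cases, forcing can depend on counting.

**Example 10** Consider $T\to J\leftarrow B_\ell\leftarrow\cdots\leftarrow B_1\leftarrow I$, and attach $d$ leaves to $J$ as children. This graph forces $J$ over $I$ if and only if $\ell\ge d$.

If $\ell<d$, let $T$ and $I$ be independent fair bits. Let the $B$'s copy $I$, let $J=T+I$, and let the leaves copy $J$. Then $\phi_I-\phi_J$ is a positive multiple of $\int_0^1(q^\ell-q^d)\,dx>0$.

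If $\ell\ge d$, assign a distinct $B$ to each leaf. The summand in (1) can be negative only when $\mathbf S$ contains a leaf and no $B$. Replacing the leaves of such a set by their assigned $B$'s gives an equally likely set $\mathbf S'$. We have $m(\mathbf S+I)\le m(\{I,J\})\le m(\mathbf S'+J)$ and $m(\mathbf S'+I)=0$. The two summands therefore have a nonnegative total, and Theorem 8 applies.

### 3.3 The Complexity of Forcing in a General Network

In Example 10, the chance that $I$ is screened off competes with the chance that a child stands in for $J$. We now show that this competition can express any polynomial-space computation.

**Theorem 11** *Given $G,T,I,J$, deciding whether $G$ forces $J$ over $I$ is PSPACE-complete. It remains PSPACE-hard under all of the following restrictions together:*

- *$I\perp T\mid J$ and $J\not\perp T\mid I$;*
- *$T$ is binary;*
- *the metric is any one fixed strict metric.*

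*The same hardness holds for accuracy, with $\phi_J\ge\phi_I$ in place of $\phi_J>\phi_I$.*

We reduce from a problem about shortest paths. Let $H$ be a simple undirected graph in which two vertices $s,t$ are at distance $k$. The graph $SP(H)$ has the shortest $s$–$t$ paths as its vertices. Two paths are adjacent if they differ in exactly one vertex. Bonsma (2013) proved that reachability in $SP(H)$ is PSPACE-complete. We need the following variant, proved in Appendix B.

**Lemma 12** *Deciding whether $SP(H)$ contains a cycle is PSPACE-hard.*

**The network.** Let $H$ have $N$ edges. By adding pendant edges, we may assume that $N$ exceeds any fixed constant. Put
$$M=N^2,\qquad \Lambda=N^4,\qquad K=N^8.$$
Form $H'$ by replacing each edge of $H$ with a path of $M$ edges, and attaching to $s$ a further path of $K$ edges. Call this last path the *stem*, and its free end $s_0$. The graph $G$ consists of:

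1. A chain $T\to A_1\to\cdots\to A_K\to J\to D$.
2. A tree directed away from its root $I$, described below. Its marked vertices form a set $\mathbf B_t$.
3. For each vertex $v\ne t$ of $H'$, a set $\mathbf B_v$ of $K+\Lambda$ variables without parents. The members of $\mathbf B_{s_0}$ are parents of $J$.
4. For each edge $e=uv$ of $H'$, a childless variable $C_e$ with parents $\mathbf B_u\cup\mathbf B_v$.

The chain gives $J\not\perp T\mid I$. Every path from $T$ to $I$ contains a collider $C_e$, so $I\perp T\mid J$.

The tree depends on an integer $0\le w<2^\Lambda$. Start with three branches of two edges from $I$, and mark the ends of the first two. From the end of the third, read the $\Lambda$ binary digits of $w$, most significant first. For a 1, attach a marked leaf to the current vertex. For a 0, attach an unmarked child and move to it.

Call the tree *live* for $\mathbf S$ if a directed path from $I$ to a marked vertex avoids $\mathbf S$. Let $Z$ be the integer whose binary digits indicate which of the last $\Lambda$ vertices lie in $\mathbf S$. The third branch supplies such a path exactly when its first two vertices avoid $\mathbf S$ and $Z<w$. Given $x$, the tree is therefore live with probability
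$$R=1-(1-q^2)^2(1-q^2\lambda_w),\qquad \lambda_w=P_x(Z<w).\tag{3}$$

Put $g=R-q$ and $y=x^M$, and define
$$\beta=\int_0^1(xq)^K\,dx,\qquad \langle f\rangle=\frac1\beta\int_0^1 f(x)(xq)^K\,dx.$$
For integers $0\le a\le\Lambda$, the moments satisfy
$$\langle x^a\rangle=\langle q^a\rangle=\prod_{l=0}^{a-1}\frac{K+1+l}{2K+2+l}\le2^{-a}e^{a^2/(4K)}\le2^{1-a}.\tag{4}$$
For a family $\mathcal U$ of edge sets of $H$, let
$$Q(\mathcal U)=\sum_{\omega\in\mathcal U}\big\langle g\,y^{|\omega|}(1-y)^{N-|\omega|}\big\rangle.$$

Call $\mathcal U$ *admissible* if it is closed under supersets and each member contains an $s$–$t$ path. For a set $F$ of shortest paths, let $\mathcal U_F$ consist of the edge sets that contain a path in $F$. Let $\|F\|$ be the number of edges of $SP(H)$ within $F$.

The next lemma, proved in Appendix C, tunes the tree so that $Q$ compares $\|F\|$ with $|F|$.

**Lemma 13** *Put $\tau=1-2^{-N-1}$. One can compute $w$ in polynomial time so that, for some $x^*\in(0,1)$ and $b\ge2^{-2N^3}$:*

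*(a) $g\ge0$ on $[0,x^*]$ and $g\le0$ on $[x^*,1]$;*

*(b) $Q(\{\omega\})<0$ whenever $|\omega|>k$;*

*(c) $\big|Q(\mathcal U_F)-b(\|F\|-\tau|F|)\big|\le2^{-N-2}b$ for every set $F$ of shortest paths.*

Fix this $w$. We next relate $Q$ to Shapley values.

**Lemma 14** *(a) If $Q(\mathcal U)\le0$ for every admissible $\mathcal U$, then $\phi_J\ge\phi_I$ for every Markov distribution and metric.*

*(b) For each nonempty set $F$ of shortest paths, there is a Markov distribution in which $T$ is a fair bit and every metric satisfies*
$$\phi_I-\phi_J\ge c\beta\big(Q(\mathcal U_F)-|V(H')|\,2^{2-\Lambda}\big).$$
*Here $c$ is the value of a coalition that determines $T$.*

**Proof** If $\mathbf S$ contains some $A_r$, its summand in (1) is zero. We therefore restrict attention to sets containing no $A_r$. Given $x$, this event has probability $q^K$.

(a) Put $f=m(\mathbf S+I+J)$. It is nonnegative, increasing in $\mathbf S$, and does not depend on whether $D\in\mathbf S$.

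If $D\notin\mathbf S$, the collider $J$ blocks every path from $T$ to $\mathbf S+I$, so $m(\mathbf S+I)=0$. If $D\in\mathbf S$, then $m(\mathbf S+I)\le f$. Also, $m(\mathbf S+J)$ is nonnegative, and it equals $f$ outside the event $\mathcal E=\{I\not\perp T\mid\mathbf S+J\}$. Hence
$$m(\mathbf S+I)-m(\mathbf S+J)\le f\cdot\big(\mathbf 1_{\mathcal E}-\mathbf 1\{D\notin\mathbf S\}\big).\tag{5}$$

Let $\omega$ be the set of edges of $H$ whose $M$ variables $C_e$ all lie in $\mathbf S$. On an open path from $T$ to $I$, every $C_e$ belongs to $\mathbf S$. The final segment of the path climbs the tree from a marked vertex to $I$. Thus $\mathcal E$ requires three things: all stem variables $C_e$ lie in $\mathbf S$, the set $\omega$ contains an $s$–$t$ path, and the tree is live. If either of the first two fails, the right side of (5) is nonpositive.

Otherwise, condition on $x$, on the stem being in $\mathbf S$, and on $\omega$. Let $h_\omega(x)$ be the conditional mean of $f$. The tree variables remain independent, and being live is a decreasing event. By Harris's inequality (Theorem 17), the conditional mean of the right side of (5) is at most
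$$h_\omega(x)(R-q)=h_\omega(x)g(x).$$

The function $h_\omega(x)$ is increasing in $\omega$. It is also increasing in $x$. Indeed, consider $M$ independent indicators conditioned on not all being 1. Their count has a monotone likelihood ratio in $x$, and their positions are uniform given the count. So the block is stochastically increasing in $x$.

Lemma 13(a) now gives $h_\omega(x)g(x)\le h_\omega(x^*)g(x)$. Summing over those $\omega$ that contain an $s$–$t$ path,
$$\phi_I-\phi_J\le\beta\sum_\omega h_\omega(x^*)Q(\{\omega\})=\beta\int_0^\infty Q\big(\{\omega:h_\omega(x^*)>\theta\}\big)\,d\theta.$$
Each family in the integral is admissible, so the integral is nonpositive.

(b) Let $T$ be a fair bit, copied by every $A_r$. Regard each $\pi\in F$ as a path from $s_0$ to $t$ in $H'$. For each vertex $v$ of $\pi$, give every member of $\mathbf B_v$ a fresh fair bit, and let $\kappa_{\pi,v}$ be their sum. For $v=t$, each bit is drawn at $I$ and copied down the tree to its marked vertex.

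The variable $C_{uv}$ holds $\kappa_{\pi,u}+\kappa_{\pi,v}$ for every $\pi$ through $uv$. The variable $J$ holds $T+\kappa_{\pi,s_0}$ for every $\pi$, and $D$ copies $J$. By linearity, every coalition either determines $T$ or is independent of it.

Call $\pi$ *complete* if all its variables $C_e$ lie in $\mathbf S$. Suppose that $\mathbf S$ contains no entire set $\mathbf B_v$ with $v\ne t$. We claim:

- $\mathbf S+I$ determines $T$ exactly when some path is complete and $D\in\mathbf S$.
- $\mathbf S+J$ determines $T$ exactly when some path is complete and the tree is not live.

Under either stated condition, the coalition knows $T+\kappa_{\pi,s_0}$ and $\kappa_{\pi,t}$. It recovers $T$ by summing along a complete path $\pi$.

Conversely, if the coalition contains neither $J$ nor $D$, flipping $T$ changes nothing that it observes. In the remaining cases, flip $T$ and follow each $\pi$ from $s_0$. At each vertex $v$, flip the bit for $\pi$ of one unobserved member of $\mathbf B_v$. Stop at the first edge with $C_e\notin\mathbf S$. If there is no such edge, the coalition is $\mathbf S+J$ and the tree is live. At $t$ we then flip a bit carried by an unobserved directed path from $I$. All observed values are unchanged, which proves the claim.

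It follows that
$$m(\mathbf S+I)-m(\mathbf S+J)=c\,\mathbf 1\{\text{some path is complete}\}\big(\mathbf 1\{\text{live}\}-\mathbf 1\{D\notin\mathbf S\}\big).$$
Integrating the right side over all sets with no $A_r$ gives $c\beta Q(\mathcal U_F)$. The identity can fail, by at most $2c$, only if some $\mathbf B_v$ with $v\ne t$ is contained in $\mathbf S$. The sets for which this happens and which contain no $A_r$ have total probability at most $|V(H')|\,\beta\langle x^\Lambda\rangle$. Equation (4) completes the proof. ∎

**Proof of Theorem 11** The bipartite graph in Theorem 8(c) has $2(n-1)!$ vertices, and each adjacency is decided by one d-separation test. Run the polylogarithmic-space matching algorithm of Theorem 18, recomputing adjacencies when needed. This takes space polynomial in $n$, so the problem is in PSPACE.

For hardness, construct $G$ from $H$ as above. This takes polynomial time.

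Suppose $SP(H)$ is a forest. Every nonempty $F$ has $\|F\|\le|F|-1$ and $|F|\le2^N$, so $\|F\|-\tau|F|\le-1/2$. By Lemma 13(c), $Q(\mathcal U_F)\le0$. This also holds for empty $F$.

Given an admissible $\mathcal U$, let $F$ be its members of size $k$. These are shortest paths, and $\mathcal U_F\subseteq\mathcal U$. All remaining members have more than $k$ edges, so Lemma 13(b) gives $Q(\mathcal U)\le Q(\mathcal U_F)\le0$. By Lemma 14(a), $\phi_J\ge\phi_I$ for every metric. By Theorem 8, $G$ forces $J$ over $I$.

Suppose instead that $F$ is the vertex set of a cycle. Then $\|F\|\ge|F|$, and
$$Q(\mathcal U_F)\ge2^{-N-2-2N^3}>|V(H')|\,2^{2-\Lambda}.$$
Lemma 14(b) gives $\phi_I>\phi_J$ with a binary target for every metric with $c>0$. This includes accuracy and all strict metrics. The inequality survives a small perturbation to a faithful distribution.

Thus, in each version of the problem, the answer is yes exactly when $SP(H)$ has no cycle. Since PSPACE is closed under complement, Lemma 12 proves hardness. ∎

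### 3.4 Forced Orderings: Implications for Prediction and Causation

Theorem 11 excludes more than fast algorithms. Many graphical criteria ask whether a certain path, separator, or subgraph exists. Unless NP = PSPACE, no efficiently checkable witness of polynomial size characterizes either forcing or its failure.

One guarantee relevant to feature selection does have a simple description, because it holds so rarely. Recall that the Markov boundary $MB(T)$ consists of the parents of $T$, its children, and their other parents. Ma and Tourani ask when Shapley value and causal structure come apart. The following answers the version of that question about the top-ranked variables.

**Corollary 15** *Let $G$ be connected, with $MB(T)\ne\mathbf V$. Then $G$ forces every member of $MB(T)$ over every non-member if and only if one of the following holds:*

- *$MB(T)$ has one member;*
- *$MB(T)=\{C,B\}$, and $T\to C\leftarrow B$ are the only edges at $T$ or $C$.*

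**Proof** Sufficiency follows from Theorem 9(a). For necessity, take a shortest path from $T$ to a non-member. By Lemma 6, it contains all of $MB(T)$. Only its second vertex $C$ is adjacent to $T$. Any further member is therefore another parent of the child $C$, and must be the third vertex $B$. If $B$ exists, a child of $C$ would be a non-member reached by a path avoiding $B$. Lemma 6 excludes this. ∎

## 4 Discussion and Conclusion

We have determined which comparisons between Shapley values follow from a Bayesian network's structure, and how hard they are to recognize. The main points are:

- A comparison is forced exactly when coalitions can be matched as in Theorem 8.
- Deciding this is PSPACE-complete, even when one variable d-separates the other from the target.
- A linear-time test suffices if every predictor is marginally associated with the target, or if the variable proposed as more important is an ancestor of the target.
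- In a connected graph with predictors outside the Markov boundary, only two local structures guarantee that the boundary ranks first.

Theorem 11 is a worst-case result about exact comparisons. In the reduction, the reversals are exponentially small and a predictor may carry exponentially many bits. Our upper bound concerns guarantees over all strict metrics; for one fixed metric we prove only hardness. Several questions remain. How hard is it to detect a reversal of inverse-polynomial size? Is forcing tractable for graphs of bounded treewidth? What is its complexity for linear Gaussian networks with $R^2$ as the metric?

## Appendix A: Published Results Used in the Proofs

**Theorem 16** *(Meek, 1995).* Fix a directed acyclic graph and finite state spaces with at least two elements each. The conditional probability tables that give unfaithful distributions have Lebesgue measure zero.

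**Theorem 17** *(Harris, 1960).* For finitely many independent binary variables, an increasing function $f$ and a decreasing event $\mathcal E$ satisfy $E[f\mathbf 1_{\mathcal E}]\le E[f]\,P(\mathcal E)$.

**Theorem 18** *(Fenner et al., 2016).* Perfect matching in bipartite graphs with $\nu$ vertices is decided by polylogarithmic-time uniform circuits of size $\nu^{O(\log\nu)}$ and depth $O(\log^2\nu)$. Evaluating them depth first decides it in space polynomial in $\log\nu$.

**Theorem 19** *(Lange et al., 2000).* Every language in PSPACE is decided by a polynomial-space Turing machine in which each configuration has at most one successor and at most one predecessor.

## Appendix B: Cycles Among Shortest Paths

This appendix proves Lemma 12. Encoding computations as paths through layers follows Bonsma (2013) and Wrochna (2018). Asplund et al. (2017) showed that an acyclic shortest path graph is a union of paths, which suggests using reversible computation.

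**Proof of Lemma 12** A *cyclic program* acts on a tape of bits $z_0,\dots,z_\ell$, where $\ell\ge3$ and $z_0=z_\ell=0$. Its states are the integers modulo an even number that is at least 4. Between consecutive states it performs one instruction
$$z_a\leftarrow z_a+f(z_{a-1},z_{a+1}),\qquad 0<a<\ell.$$
A state may also test that specified bits are zero. Each instruction is its own inverse, so every run is periodic if tests are ignored. We first show that it is PSPACE-hard to decide whether some run passes all tests.

Take a machine from Theorem 19, with initial configuration $\xi_0$ and halting accepting configurations. Define a partial map $\Phi$ on triples of a configuration, a counter, and a direction. The counter ranges from zero to the number of configurations.

- Send $(\xi,r,+)$ to $(\xi,r,-)$ if $\xi$ accepts, and to $(\operatorname{succ}\xi,r+1,+)$ otherwise.
- Send $(\xi,r,-)$ to $(\operatorname{pred}\xi,r-1,-)$ if $r>0$.
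- Send $(\xi_0,0,-)$ to $(\xi_0,0,+)$.

The map is undefined in all other cases, including when a step does not exist or exceeds a bound. It is injective. A periodic orbit must change direction both ways, so one exists exactly when the machine accepts.

Both $\Phi$ and its inverse have polynomial-size circuits. Following Bennett (1973), implement one application of $\Phi$ as follows. Test that all work bits are zero. Add $\Phi(\text{data})$ into a second register, set a flag if it is undefined, and test the flag. Add the inverse image of the second register into the first, and swap the registers. Each circuit evaluation uncomputes its scratch bits.

NOT, controlled-NOT, and Toffoli gates suffice for these steps. Three controlled-NOT gates swap adjacent bits, so each target can be moved next to its controls. Padding with identity instructions gives the required cyclic program.

Now construct $H$ with layers $1,\dots,\ell$. A vertex in layer $a$ consists of a state and two bits, representing $z_{a-1},z_a$ in that state. Layer 1 permits only odd states and $z_0=0$. Layer $\ell$ permits only even states and $z_\ell=0$. Join $s$ to all of layer 1 and $t$ to all of layer $\ell$.

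Join $(r;z_{a-1},z_a)$ in layer $a$ to $(r';z'_a,z_{a+1})$ in layer $a+1$ in either of these cases:

- $r'=r$ and $z'_a=z_a$.
- $r$ is odd, $r'=r\pm1$, and $z_a+z'_a$ is the amount that the instruction between these states adds to bit $a$. This is $f(z_{a-1},z_{a+1})$ if it targets bit $a$, and zero otherwise.

A shortest path uses one vertex per layer. Its states consist of an odd $r$ on layers $1,\dots,a$, followed by $r'=r\pm1$, for some $1\le a<\ell$. Its bits give a prefix of the tape in state $r$ and a suffix of the tape in state $r'$. They extend uniquely to two tapes related by the instruction. Indeed, if the instruction targets a bit before $a$, the suffix is common to both tapes. If it targets a bit after $a$, the prefix is common. If it targets $a$, the edge condition imposes exactly the required relation. Conversely, every such pair of tapes and every $a$ give a shortest path.

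Each path has two neighbors. One can move $a$ by one while keeping the tapes. At $a=\ell-1$, one can instead replace $r'$ by the other neighbor of $r$, keeping the tape in state $r$. The symmetric move is available at $a=1$.

There are no other neighbors. These are the only valid ways to change one state. Moreover, a vertex's bits are determined by its state and its two neighbors on the path: an edge with equal states, or an end of the tape, fixes one bit, and the other edge fixes the second. Thus $SP(H)$ is a disjoint union of cycles, one for each periodic run.

Finally, delete the vertices whose bits fail a test of their state. Add a separate $s$–$t$ path of length $\ell+1$ to preserve the distance; it is isolated in $SP(H)$. Along a cycle, every state and tape of the run is represented in each of layers $2,\dots,\ell-1$. These layers cover all variable bits. Hence a cycle survives exactly when its run passes all tests. ∎

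## Appendix C: Tuning the Tree

**Proof of Lemma 13** We first establish (a), together with a slope bound, for every $w$. For $0<q\le1/3$, equation (3) gives $R<3q^2\le q$. For $2/3\le q<1$, it gives
$$R-q\ge q(1-q)(q^2+q-1)>0.$$
Since $\lambda_w$ is increasing in $q$, on $[1/3,2/3]$ we have
$$\frac{dR}{dq}\ge(1-\lambda_w)\,4q(1-q^2)+\lambda_w\,6q(1-q^2)^2\ge\frac{32}{27}>\frac76.$$
For the second inequality, both polynomials are log-concave on this interval, so it suffices to check its endpoints. Thus $g$ has a unique zero $x^*$ in $(0,1)$, it lies in $(1/3,2/3)$, and (a) holds. Moreover, $|g(x)|\ge|x-x^*|/6$ on $[1/3,2/3]$.

Put $\varepsilon=2^{-M}$, $y^*=(x^*)^M$, and $\Gamma(r)=\langle gy^r\rangle$. We claim that, for every $w$ and every integer $r\ge0$,
$$\Gamma(r+1)-y^*\Gamma(r)=\big\langle gy^r(y-y^*)\big\rangle\le-\gamma\varepsilon^{r+1},\tag{6}$$
where $\gamma=c_0/K$ for an absolute constant $c_0>0$.

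The integrand is nonpositive everywhere. Consider the points of $[\frac12,\frac12+K^{-1/2}]$ at distance at least $K^{-1/2}/4$ from $x^*$. They have total length at least $K^{-1/2}/2$. The density $(xq)^K/\beta$ is at least a constant times $\sqrt K$ there, because $(4xq)^K\ge(1-4/K)^K$ and $4^K\beta\le\sqrt{\pi/(4K)}$. At these points,
$$|g|\ge K^{-1/2}/24,\qquad y^r\ge\varepsilon^r,\qquad |y-y^*|\ge x^{M-1}|x-x^*|\ge\varepsilon K^{-1/2}/4.$$
This proves (6).

To choose $w$, define
$$\Theta(w)=\Gamma(k)-\tau\Gamma(k+2)=\big\langle gy^k(1-\tau y^2)\big\rangle.$$
For $w=0$, we have $g=2q^2-q^4-q$, which equals $-1/16$ at $x=1/2$. For $w=2^\Lambda-1$, we have $g\ge1-(1-q^2)^3-q-x^\Lambda$, which equals $5/64-2^{-\Lambda}$ there.

In each case, $g$ keeps its sign and is bounded away from zero on a fixed neighborhood of $1/2$. On that neighborhood, $y^k(1-\tau y^2)\ge2^{-O(N^3)}$. Its complement has weight $e^{-\Omega(K)}$. For large $N$, it follows that $\Theta(0)<0<\Theta(2^\Lambda-1)$.

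Each $\Theta(w)$ is computed exactly in polynomial time by integrating a polynomial with rational coefficients. Bisection therefore finds $w$ with $\Theta(w)\le0<\Theta(w+1)$. Since $\lambda_{w+1}-\lambda_w=P_x(Z=w)\le x^\Lambda+q^\Lambda$, equation (4) gives
$$-2^{2-\Lambda}\le\Theta(w)\le0.\tag{7}$$

Fix this $w$. By (6), $\Gamma(k+2)\le(y^*)^2\Gamma(k)$. Hence $0\ge\Theta(w)\ge(1-\tau(y^*)^2)\Gamma(k)$, so $\Gamma(k)\le0$. Induction in (6) gives $\Gamma(r)\le-\gamma\varepsilon^r$ for all $r>k$. Set
$$b=-\Gamma(k+2)\ge\gamma\varepsilon^{k+2}\ge2^{-2N^3}.$$

For (b), let $|\omega|=r>k$. Using $|g|\le1$ and (4),
$$Q(\{\omega\})\le\Gamma(r)+N\langle y^{r+1}\rangle\le\varepsilon^r(-\gamma+2N\varepsilon)<0.$$

For (c), two distinct shortest paths have $k+2$ edges in their union if they are adjacent in $SP(H)$, and at least $k+3$ otherwise. The union of two adjacent paths contains no third $s$–$t$ path. Thus any three distinct shortest paths also have at least $k+3$ edges in their union. The Bonferroni inequalities and $|F|\le2^N$ give
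$$\Big|\sum_{\omega\in\mathcal U_F}y^{|\omega|}(1-y)^{N-|\omega|}-|F|\,y^k+\|F\|\,y^{k+2}\Big|\le8^Ny^{k+3}.$$
Multiply by $g$, average, and substitute $\Gamma(k)=\Theta(w)-\tau b$. By (4) and (7),
$$\frac{\big|Q(\mathcal U_F)-b(\|F\|-\tau|F|)\big|}{b}\le2^{N+2-\Lambda+2N^3}+\frac{2\cdot8^N\varepsilon}{\gamma}.$$
The right side is at most $2^{-N-2}$ for large $N$. ∎

## References

J. Asplund, K. Edoh, R. Haas, Y. Hristova, B. Novick, and B. Werner. Reconfiguration graphs of shortest paths. arXiv:1705.09385, 2017.

C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

P. Bonsma. The complexity of rerouting shortest paths. *Theoretical Computer Science*, 510, 2013.

I. Covert, S. Lundberg, and S.-I. Lee. Understanding global feature contributions with additive importance measures. *NeurIPS*, 2020.

X. Deng and C. H. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19, 1994.

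T. Everitt, R. Carey, E. Langlois, P. Ortega, and S. Legg. Agent incentives: A causal perspective. *AAAI*, 2021.

S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. *STOC*, 2016. arXiv:1601.06319.

D. Fryer, I. Strümke, and H. Nguyen. Shapley values for feature selection: The good, the bad, and the axioms. arXiv:2102.10936, 2021.

D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20, 1990.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

K.-J. Lange, P. McKenzie, and A. Tapp. Reversible space equals deterministic space. *Journal of Computer and System Sciences*, 60, 2000.

S. Ma and R. Tourani. Predictive and causal implications of using Shapley value for model interpretation. *PMLR*, 127:23–38, 2020.

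J. Martin and S. Haufe. cc-Shapley: Measuring multivariate feature importance needs causal context. arXiv:2602.20396, 2026.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

G. Owen. Multilinear extensions of games. *Management Science*, 18, 1972.

K. L. Poh and E. Horvitz. A graph-theoretic analysis of information value. *UAI*, 1996.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

J. Tian, A. Paz, and J. Pearl. Finding minimal d-separators. Technical report, UCLA, 1998.

G. Van den Broeck, A. Lykov, M. Schleich, and D. Suciu. On the tractability of SHAP explanations. *Journal of Artificial Intelligence Research*, 74, 2022.

M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences*, 93, 2018.

C. Zheng and G. Raskutti. MinShap: A Shapley-based framework for feature redundancy. arXiv:2604.15107, 2026.
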